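# ON FUNCTIONALS WHOSE ONLY CRITICAL POINTS ARE MINIMA

Claude

*Autonomous unpublished manuscript*

**Introduction.** Nečas and Poracká [1, Theorem 2] obtain a critical point of a functional $f$ on a reflexive space from two conditions on its derivative along the rays issuing from a centre $x_0$. The first is

$$f'(x)(x-x_0)\ge\lambda(\|x-x_0\|),\qquad \int_0^{R_0}\frac{\lambda(s)}{s}\,ds>0, \tag{1}$$

where $\lambda(s)/s$ is measurable and bounded on bounded intervals. The second is

$$x_k\rightharpoonup x\ \Longrightarrow\ f'(x)(x-x_0)\le\liminf f'(x_k)(x_k-x_0). \tag{2}$$

Condition (2) makes $f$ weakly lower semicontinuous, and (1) then gives a local minimum. We ask whether such conditions also force critical points that are not minima. In finite dimension they do: a coercive $C^1$ function with two strict minima has a third critical point.

We show that in infinite dimension they do not. On a separable infinite-dimensional reflexive space, every continuous weakly lower semicontinuous functional is a uniform limit of weakly lower semicontinuous $C^1$ functionals whose only critical points are strict local minima (Theorem 2). A similar approximation holds among the $C^1$ functionals satisfying (2) at a given centre, and it preserves (1) (Theorem 3). Every infinite-dimensional reflexive space carries a coercive $C^1$ functional satisfying (1) and (2) whose critical points are exactly $m$ absolute minima, for any given $m\ge1$ (Theorem 4). In an infinite-dimensional Hilbert space there is such an example with $m=2$ whose gradient is weakly continuous and satisfies (1) and (2) at every centre (Theorem 5).

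The closest earlier results concern approximation without critical points. Azagra and Cepedello Boiso [2] proved that continuous functionals on $\ell_2$ are uniform limits of smooth ones without critical points. Azagra and Jiménez-Sevilla [3] extended this, in the class $C^1$, to infinite-dimensional spaces with separable dual; see also [4], [5]. These approximations cannot in general preserve weak lower semicontinuity, since a coercive functional with that property attains its minimum. Theorem 2 shows that, in separable reflexive spaces, minima are the only kind of critical point that one must admit in order to preserve it.

In the opposite direction, two local minima yield a third critical point under the Palais–Smale condition (Pucci and Serrin [6]). Functionals with pseudomonotone gradients have been treated by approximating them with functionals that satisfy this condition (Fečkan [7]). Theorem 5 shows that the third point can be lost in such a passage to the limit.

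From [2] and [3] we take the plan of first isolating the critical points and then deleting them, as well as the use of slices. Their deleting diffeomorphisms, which go back to Bessaga [8], are replaced here by an explicit perturbation (Theorem 1). It adapts the classical device of pushing a critical point off an open manifold along a ray. In our case the ray is bounded, and its end exists only as a weak limit. We also use elimination of the radial variable in the manner of Nehari [9], and the implicit smoothing of a supremum familiar from renorming theory [10].

**Terminology and notation.** Except in Theorems 4 and 5, $E$ is a real, separable, reflexive space of infinite dimension. Weak continuity and weak lower semicontinuity (w.l.s.c.) are always meant sequentially. A functional is *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$. We write
$$\mathcal Rf(x)=f'(x)x,$$
so that (2) at the centre $0$ says that $\mathcal Rf$ is w.l.s.c.

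A $C^1$ functional $g$ is *saddle-free* if each of its critical points is isolated and is a strict local minimum. When $E$ is a Hilbert space we require in addition that $g\in C^\infty$ and that $D^2g(p,h,h)\ge c_p\|h\|^2$, with $c_p>0$, at each critical point $p$.

Throughout, $\chi:\mathbb R\to[0,1]$ is a nonincreasing $C^\infty$ function, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$.

**Remark 1** (cf. [1]). If $f\in C^1$ and $\mathcal Rf$ is w.l.s.c., then $f$ is w.l.s.c. Indeed, $\mathcal Rf$ is bounded below on bounded sets, so $f(x)-f(\delta x)=\int_\delta^1\mathcal Rf(tx)\,dt/t$ is w.l.s.c. by Fatou's lemma. As $\delta\to0$, $f(\delta x)\to f(0)$ uniformly on bounded sets.

**Remark 2.** We use the following known facts.

(i) There are bounded sequences $e_i\in E$ and $\ell_i\in E^*$, both with dense linear span, such that $\ell_i(e_j)=\delta_{ij}$ ([11], together with reflexivity). In particular $\ell_i\to0$ pointwise. We put
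$$V_n=\operatorname{span}(\ell_1,\dots,\ell_n),\qquad V=\bigcup_n V_n,\qquad P_nx=(\ell_1(x),\dots,\ell_n(x)).$$

(ii) $E^*$ has an equivalent norm that is locally uniformly rotund (LUR) and Fréchet differentiable. A norm whose dual is LUR is Fréchet differentiable, and the square of a Fréchet differentiable norm is $C^1$ [12, Chapters I, II].

(iii) If the dual norm is Fréchet differentiable and $x^*\in E^*$, then every minimizing sequence of $\frac12\|x\|^2-x^*(x)$ converges in norm. This is a form of Šmulyan's lemma [12, Chapter I].

**Lemma 1.** *$E$ has an equivalent norm such that $N(x)=\frac12\|x\|^2$ and $N^*(x^*)=\frac12\|x^*\|^2$ are $C^1$, and $N^*$ is $C^\infty$ with positive definite Hessian on each $V_n\setminus\{0\}$.*

**Proof.** Let $M_0$ be the square of the norm in Remark 2(ii). Consider independent random operators on $E^*$,
$$T_nx^*=x^*+\sum_{i,j\le n}s^{(n)}_{ij}\,x^*(e_j)\,\ell_i .$$
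The matrix $s^{(n)}$ has a $C^\infty$ density, with support so small that $\|T_n-I\|\le4^{-n}$. Then $T=\lim T_n\cdots T_1$ exists and $\|T-I\|\le\frac12$. Put
$$N^*(x^*)=\mathbb E\,M_0(Tx^*)+\sum_j2^{-j}x^*(e_j)^2 .$$
This is half the square of an equivalent norm on $E^*$, which is a dual norm by reflexivity. It is $C^1$ by dominated convergence.

Suppose that $N^*(x^*)+N^*(x_k^*)-2N^*(\frac{x^*+x_k^*}2)\to0$. The corresponding nonnegative expression for $M_0\circ T$ then tends to zero in mean, hence almost surely along a subsequence. Along that subsequence $x_k^*\to x^*$. This applies to every subsequence of $(x_k^*)$, so the new dual norm is LUR, and $N$ is $C^1$.

For $x^*\in V_n$ write $Tx^*=ST_nUx^*$, where $U=T_{n-1}\cdots T_1$ and $S$ is the product of the later factors. The function $\Lambda(v)=\mathbb E\,M_0(Sv)$ is continuous on $V_n$. Averaging over $T_n$ gives
$$\Lambda_1(v)=\int\Lambda(Av)\varrho(A)\,dA,$$
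where $\varrho$ is a smooth, compactly supported density on matrices. Near $v_0\ne0$ write $v=B(v)v_0$, with $B(v)$ smooth and invertible. The substitution $A'=AB(v)$ shows that $\Lambda_1$ is $C^\infty$ there. Since $U$ ranges over a compact set of automorphisms of $V_n$, the function $\mathbb E\,\Lambda_1(Ux^*)$ is $C^\infty$ on $V_n\setminus\{0\}$. It is convex, and the quadratic term makes the Hessian of $N^*$ positive definite. ∎

From now on $E$ carries this norm. In a Hilbert space we keep the given norm and take an orthonormal basis for $(e_i)$, so that $N\in C^\infty$. The maps $N'$ and $(N^*)'$ are mutually inverse homeomorphisms.

**Remark 3.** Let $L:E\to\mathbb R^k$ be linear and onto, with components in $V$. Put
$$N_L(z)=\min\{N(x):Lx=z\},\qquad D_L=N-N_L\circ L\ge0 .$$
Then $N_L$ is the Legendre transform of $N^*\circ L^*$. Hence it is $C^1$, and off the origin it is $C^\infty$ with positive definite Hessian. If $L$ depends smoothly on a parameter, with components in a fixed $V_n$, then $N_L(z)$ is jointly smooth for $z\neq0$, by the implicit function theorem.

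The minimum is attained only at $\sigma_L(z)=(N^*)'(L^*\nabla N_L(z))$, which is continuous in $z$. We have $x=\sigma_L(Lx)$ exactly when $N'(x)$ vanishes on $\ker L$. Remark 2(iii) gives

$$Lx_k\to z,\quad D_L(x_k)\to0\quad\Longrightarrow\quad x_k\to\sigma_L(z). \tag{3}$$

For $L=P_n$ we write $N_n$, $D_n$, $\sigma_n$.

**Definition 1.** Suppose that on an open set $U$

$$f(x)=G(P_nx,N(x)),\qquad G=G(z,r)\in C^\infty(\mathbb R^{n+1}). \tag{4}$$

Put $\mu_f(x)=G_r(P_nx,N(x))$. This continuous function does not depend on the representation, because $f'(x)-\mu_f(x)N'(x)\in V_n$ and $N'(x)\notin V_n$ on a dense set. We call $U$ a *chart of order $n$* for $f$ if (4) holds and $\inf_U\mu_f>0$. We call $f$ *tame* if its charts cover $E$.

**Remark 4.** In a chart, $f'(x)=\mu_f(x)N'(x)$ on $\ker P_n$. So the critical points of $f$ in $U$ are precisely the points $\sigma_n(z)\in U$ for which $z$ is a critical point of the *reduced function*
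$$h(z)=f(\sigma_n(z))=G(z,N_n(z)).$$
A critical point $p\ne0$ of $f$ is called *nondegenerate of index $i$* if $P_np$ is such a point for $h$.

This notion does not depend on $n$. On raising the order, the reduced function becomes $G(z,N_{n'}(z,\tau))$. Its Hessian in $\tau$ is positive definite at the critical point, and local minimization in $\tau$ gives back $h$. Thus only positive squares are added to the Hessian.

Nondegenerate critical points are isolated. Near such a point $f\ge h\circ P_n+cD_n$ with $c>0$, so a point of index $0$ is a strict local minimum. In a Hilbert space the Hessian of $f$ at $p$ is $h''\oplus\mu_f(p)I$.

**Definition 2.** Let $W=N/(1+N)$. A $C^1$ functional $\varphi$ is *$\varepsilon$-small* if
$$\varphi(0)=0,\qquad |\varphi|\le\varepsilon,\qquad |\mathcal R\varphi(x)|\le\varepsilon\|x\|,$$
and both $\varphi+\varepsilon W$ and $\mathcal R\varphi+\varepsilon W$ are w.l.s.c.

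Uniform convergence on bounded sets preserves weak lower semicontinuity. Hence a locally finite sum of $\varepsilon_j$-small functionals is $\varepsilon$-small if $\sum\varepsilon_j\le\varepsilon$.

To check smallness, let $[\varphi]$ denote the least $\kappa\in[0,\infty]$ such that $|\varphi|\le\kappa$ and
$$x_k\rightharpoonup x,\quad N(x_k)\to N(x)+d\quad\Longrightarrow\quad\limsup|\varphi(x_k)-\varphi(x)|\le\kappa d .$$

**Lemma 2.** *Given $\varepsilon>0$ and $0<r_0<r_1$, there is $\kappa>0$ with the following property. If $\varphi\in C^1$ vanishes outside $\{r_0\le\|x\|\le r_1\}$ and $[\varphi]+[\mathcal R\varphi]\le\kappa$, then $\varphi$ is $\varepsilon$-small.*

**Proof.** Only the semicontinuity needs proof. Let $x_k\rightharpoonup x$. We may assume that $N(x_k)\to N(x)+d$ with $d\ge0$. If $\|x\|>r_1$, then $\varphi$ and $\mathcal R\varphi$ vanish at $x$ and at $x_k$ for large $k$. Otherwise $\lim W(x_k)-W(x)\ge c\min(1,d)$ with $c=c(r_1)>0$. The loss in $\varphi$, or in $\mathcal R\varphi$, is at most $2\kappa\min(1,d)$. So $2\kappa\le c\varepsilon$ suffices. ∎

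**Lemma 3.** *Let $U$ be a chart of order $n$ for a tame $f$. Let $O\subset U$ be open, let $K\subset\sigma_n^{-1}(O)\setminus\{0\}$ be compact, and let $\varepsilon>0$. If $\psi\in C^\infty(\mathbb R^n)$ has support in $K$ and sufficiently small $C^1$ norm, there is an $\varepsilon$-small $\hat\psi$ with support in $O$ such that $\hat\psi\circ\sigma_n=\psi$. Moreover, $U$ is a chart of order $n$ for $f+\hat\psi$, and every other chart for $f$ remains a chart, possibly of higher order.*

**Proof.** By (3), we can fix $\rho>0$ such that $\{P_nx\in K,\ D_n(x)\le\rho\}\subset O$. This set is closed, bounded and does not contain $0$. Put
$$\hat\psi(x)=\psi(P_nx)\,\chi(D_n(x)/\rho).$$
It has the form (4) on all of $E$. Since $\mathcal RD_n=2D_n$,
$$\mathcal R\hat\psi=(\mathcal R\psi)(P_nx)\,\chi(D_n/\rho)+2\psi(P_nx)\,(D_n/\rho)\,\chi'(D_n/\rho).$$
If $x_k\rightharpoonup x$ and $N(x_k)\to N(x)+d$, then $P_nx_k\to P_nx$ and $D_n(x_k)\to D_n(x)+d$. Therefore
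$$[\hat\psi]+[\mathcal R\hat\psi]+\sup|\mu_{\hat\psi}|\le C(K,\rho)\|\psi\|_{C^1}.$$
For small $\psi$, Lemma 2 applies and $\mu_{f+\hat\psi}\ge\frac12\mu_f$ everywhere. ∎

**Theorem 1.** *Let $f$ be tame, and let $p\ne0$ be a nondegenerate critical point of positive index. For every neighbourhood $U$ of $p$ and every $\varepsilon>0$ there is an $\varepsilon$-small $\varphi$, with support in $U$, such that the critical points of $f+\varphi$ are exactly those of $f$ other than $p$. In a Hilbert space, $\varphi\in C^\infty$.*

**Proof.** We may assume that $U$ is a bounded chart of order $n$, that $0\notin\overline U$, and that $p$ is the only critical point in $U$. Write $P=P_n$, $\sigma=\sigma_n$ and $z_p=Pp$, and let $h$ be the reduced function. By raising $n$ we ensure that $h''(z_p)$ has a positive direction as well as a negative one.

*I. Turning the saddle.* Choose a skew matrix $S$ such that $h''(z_p)$ is positive on $e^Sz_p$. The map $\Theta(u)=e^{\chi(|u|^2)S}u$ is a diffeomorphism of $\mathbb R^n$ that preserves $|u|$ and is the identity for $|u|\ge1$. Put
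$$h_\nu(z_p+u)=h(z_p+\nu\Theta(u/\nu)).$$
The difference $h_\nu-h$ is supported in $|u|\le\nu$, where $\nabla h=O(\nu)$. So its $C^1$ norm is $O(\nu)$. By Lemma 3, an $\varepsilon/2$-small perturbation supported in $U$ replaces $h$ by $h_\nu$. The critical points and the index are unchanged. Keeping the notation $f,G,h$, we may thus assume that
$$h''(z_p)(z_p,z_p)>0 .$$

*II. Eliminating the radial variable.* Choose $\ell\in V_n$ with $\ell(p)=1$. Let $Y=\{\ell=1\}$, and let $Z=PY$, an affine hyperplane of $\mathbb R^n$ that misses $0$. For $y\in Y$ near $p$ and $t$ near $1$,
$$f(ty)=G(tz,t^2r),\qquad z=Py,\quad r=N(y).$$
At $y=p$ this equals $h(tz_p)$, which has a nondegenerate minimum at $t=1$.

Hence there are $\eta\in(0,\frac12)$ and $c_0>0$ such that, for all $(z,r)\in Z\times\mathbb R$ near $(z_p,N(p))$, the function $t\mapsto G(tz,t^2r)$ has the following properties on $I=[1-\eta,1+\eta]$. Its second derivative is positive. Its first derivative vanishes at a point $t(z,r)$, and has modulus at least $c_0$ where $|t-1|\ge\eta/2$. The minimum value $J(z,r)$ is smooth, and $J_r=t^2G_r>0$. Put
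$$\Phi(y)=J(Py,N(y)),\qquad \Phi_0(z)=J(z,N_n(z))=\min_{t\in I}h(tz).$$
The point $z_p$ is a nondegenerate critical point of $\Phi_0$, with the same index as for $h$. By the Morse lemma there are coordinates $(\xi,w)\in\mathbb R\times\mathbb R^{n-2}$ on a neighbourhood $Z_0$ of $z_p$ in $Z$, centred at $z_p$, in which
$$\Phi_0=f(p)-\xi^2+q(w),$$
where $q$ is a nondegenerate quadratic form.

Shrink $Z_0$, and redefine $J$ for $r$ away from $N(p)$, so that $J$ is smooth on $Z_0\times\mathbb R$ with $J_r\ge c_1>0$ and the last formula still holds. As in Remark 4, $p$ is then the only critical point of $\Phi$ in $\{y\in Y:Py\in Z_0\}$. Fix an open ball $Y_0$ about $p$ in this set, on which $\Phi$ has not been changed. We take $\eta$ and $Y_0$ so small that $I\cdot Y_0\subset U$.

It suffices to find $\phi\in C^1(Y)$, with support in $Y_0$ and with $[\phi]$ arbitrarily small, such that $\Phi+\phi$ has no critical point in $Y_0$. Here $[\phi]$ is computed with sequences in $Y$. To see that this suffices, fix a smooth $\alpha$ supported in the interior of $I$ and equal to $1$ for $|t-1|\le\eta/2$. Put $\varphi(ty)=\alpha(t)\phi(y)$ for $t\in I$, $y\in Y$, and $\varphi=0$ elsewhere. Then
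$$\mathcal R\varphi(ty)=t\alpha'(t)\phi(y),$$
which involves no derivative of $\phi$. If $t_ky_k\rightharpoonup ty$ with $t\in I$, and $N(t_ky_k)\to N(ty)+d$, then $t_k\to t$, $y_k\rightharpoonup y$ and $N(y_k)\to N(y)+d/t^2$. Thus $[\varphi]+[\mathcal R\varphi]\le C[\phi]$, and Lemma 2 makes $\varphi$ $\varepsilon/2$-small.

Furthermore, suppose that $\sup|\alpha'|\sup|\phi|<c_0$ and that $ty\in I\cdot Y_0$ is critical for $f+\varphi$. The derivative in $t$ forces $t=t(Py,N(y))$. The derivative in $y$ then says that $y$ is critical for $\Phi+\phi$, which is excluded.

*III. A moving coordinate.* For small $\delta>0$ let $\Omega=\{|\xi|<\delta,\ |w|<\delta\}$, with compact closure in $Z_0$. Choose $0<\xi^1<\xi^2<\dots\to\delta$. Define $a(\xi)=\ell_{n+1}$ for $\xi\le\xi^1$, and on $[\xi^i,\xi^{i+1}]$ put
$$a(\xi)=\cos\vartheta\;\ell_{n+i}+\sin\vartheta\;\ell_{n+i+1}.$$
Here $\vartheta$ passes smoothly from $0$ to $\pi/2$ and is constant near the endpoints. Define $e(\xi)$ in the same way from the vectors $e_i$. Both curves are smooth and bounded, and
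$$Pe(\xi)=0,\qquad a(\xi)e(\xi)=1,\qquad a(\xi)\to0\ \text{ pointwise as }\xi\to\delta .$$

For $z=(\xi,w)\in\Omega$ and $\tau\in\mathbb R$ put
$$M(z,\tau)=\min\{N(y):Py=z,\ a(\xi)y=\tau\},\qquad H(z,\tau)=J(z,M(z,\tau)).$$
By Remark 3, $M$ is smooth and $M_{\tau\tau}>0$. Its minimum in $\tau$ is $N_n(z)$. This is attained at $\tau_0(z)=a(\xi)\sigma(z)$, which is smooth by the implicit function theorem. Hence $H-\Phi_0=(\tau-\tau_0)^2m$, with $m$ smooth and positive.

The function $s=(\tau-\tau_0)\sqrt m$ has $s_\tau>0$. Indeed, $2ss_\tau=J_rM_\tau$ has the sign of $\tau-\tau_0$, and $s_\tau=\sqrt m$ at $\tau_0$. With $v=s-\xi$, the triple $(\xi,w,v)$ is therefore a system of coordinates on $\Omega\times\mathbb R$, and
$$H=f(p)+q(w)+v(v+2\xi).$$

Choose a smooth function $\beta$ with

$$\beta=0\ \text{ on }(-\infty,-\delta/2],\qquad 0\le\beta'<1,\qquad\beta(\delta)=\delta. \tag{5}$$

Then $\beta(\xi)>\xi$ for $\xi<\delta$. For $0<\gamma<\frac14$ put
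$$\omega=\gamma(\delta-\xi),\qquad b=\beta(\xi)\,\chi\Big(\frac{v^2+|w|^2}{\omega^2}\Big),\qquad\psi=-2vb .$$
Since $\omega$ decreases, $b_\xi\le\beta'<1$. Also $|\psi|\le2\delta\omega\le4\gamma\delta^2$.

The function $H+\psi=f(p)+q(w)+v(v+2\xi-2b)$ has no critical point. Its derivative in $\xi$ is $2v(1-b_\xi)$, which forces $v=0$. Its derivative in $w$ then forces $w=0$. At such a point its derivative in $v$ is $2(\xi-\beta(\xi))\ne0$.

*IV. Return to $Y$.* On $Y_\Omega=\{y\in Y:Py\in\Omega\}$ put
$$\Pi y=(Py,\ a(\xi(Py))y),\qquad\Delta(y)=N(y)-M(\Pi y)\ge0,$$
$$\phi(y)=\psi(\Pi y)\,\chi(\Delta(y)/\delta),$$
and let $\phi=0$ on the rest of $Y$. The map $\Pi$ is a weakly continuous $C^\infty$ submersion into $\Omega\times\mathbb R$. We check the four properties required of $\phi$.

*Support.* If $\phi(y)\ne0$, then $|s|\le2\delta$ and $c_1(M-N_n)\le s^2$. Hence $D_n(y)\le\delta+4\delta^2/c_1$. By (3), the support of $\phi$ lies in $Y_0$ once $\delta$ is small, independently of $\gamma$. We fix such a $\delta$.

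*Smoothness.* On $Y_\Omega$ the functional $\phi$ is as smooth as $N$. We claim that it vanishes near every $y\notin Y_\Omega$. Otherwise there are $y_k\to y$ with $\phi(y_k)\ne0$. Their coordinates satisfy $\xi_k\ge-\delta/2$ and $|v_k|,|w_k|\le\omega(\xi_k)\le\delta/2$. Since $Py\notin\Omega$, we get $\xi_k\to\delta$. Hence $v_k\to0$ and $s_k\to\delta$.

On the other hand, let $z_k=Py_k$. The vectors $y_k-\sigma(z_k)$ converge in norm, so
$$t_k=a(\xi_k)(y_k-\sigma(z_k))\to0 .$$
The point $\sigma(z_k)+t_ke(\xi_k)$ has the same image under $\Pi$ as $y_k$. It follows that $M(\Pi y_k)-N_n(z_k)\to0$, and so $s_k\to0$. This is a contradiction.

*Size.* Let $y_k\rightharpoonup y$ and $N(y_k)\to N(y)+d$. If $y\in Y_\Omega$, then $\Pi y_k\to\Pi y$ and $\Delta(y_k)\to\Delta(y)+d$. Therefore
$$\limsup|\phi(y_k)-\phi(y)|\le4\gamma\delta\,d\,\sup|\chi'| .$$
If $y\notin Y_\Omega$, then as above $\xi_k\to\delta$ along the indices with $\phi(y_k)\neq0$. The bound $|\psi|\le2\delta\omega$ gives $\phi(y_k)\to0=\phi(y)$. Thus $[\phi]=O(\gamma)$.

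*Critical points.* There are none outside $Y_\Omega$, where $\phi$ vanishes locally. On $Y_\Omega$, the functional $\Phi+\phi$ is a smooth function of $\Pi y$ and $r=N(y)$. Its derivative in $r$ is at least $c_1-4\gamma\delta\sup|\chi'|$, which is positive for small $\gamma$.

Let $y$ be critical. The map $\Pi$ is constant on $y+(\ker P\cap\ker a(\xi))$, so $N'(y)$ vanishes on $\ker P\cap\ker a(\xi)$. Hence $\Delta(y)=0$, and then $\Delta'(y)=0$ because $\Delta\ge0$. It follows that
$$0=(\Phi+\phi)'(y)=(H+\psi)'(\Pi y)\circ\Pi'(y).$$
Since $\Pi'(y)$ is onto, this contradicts III. ∎

**Lemma 4.** *If $f$ is tame, $f'(0)\ne0$ and $\varepsilon>0$, then $f+\varphi$ is saddle-free for some $\varepsilon$-small $\varphi$.*

**Proof.** We first make all critical points nondegenerate. Choose closed balls $B_j$ whose interiors cover $E$, each contained in a chart $U_j$. Let $B_1$ be centred at $0$ and contain no critical point. Starting from $f_1=f$, we construct tame functionals $f_j$ for which every $U_i$ is a chart and all critical points in $C_j=B_1\cup\dots\cup B_j$ are nondegenerate.

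Given $f_{j-1}$, let $n$ be the order of $U_j$ and let $h$ be the reduced function. The set $S$ of degenerate critical points in $B_j$ is closed and lies in $\sigma_n(\overline{P_nB_j})$. So it is compact, and it misses $C_{j-1}$. Choose a smooth $\zeta$ with compact support in $\sigma_n^{-1}(U_j\setminus C_{j-1})$, equal to $1$ on an open set $O\supset P_nS$. By Sard's theorem, $\nabla h$ has arbitrarily small regular values $u$ on $O$. Put $\psi(z)=-\zeta(z)\,u\cdot z$.

The critical points of $h+\psi$ in $O$ are nondegenerate. On the compact set $(\sigma_n^{-1}(B_j)\cap\operatorname{supp}\zeta)\setminus O$ we have $|\nabla h|+|\det h''|>0$, and this persists for $h+\psi$ when $u$ is small. Lemma 3 now gives $f_j=f_{j-1}+\hat\psi$, where $\hat\psi$ is $2^{-j}\varepsilon$-small and supported in $U_j\setminus C_{j-1}$.

The sequence $f_j$ is locally eventually constant. Its limit $f_\infty$ is tame, has only nondegenerate critical points, and differs from $f$ by an $\varepsilon/2$-small functional.

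The critical points $p_1,p_2,\dots$ of $f_\infty$ form a closed discrete set. Surround them by disjoint balls, the $i$-th of radius less than $1/i$. This family is locally finite. At each $p_i$ of positive index, apply Theorem 1 in the $i$-th ball with $2^{-i-1}\varepsilon$. After these perturbations are added, only the points of index $0$ remain, and the functional equals $f_\infty$ near them. Remark 4 completes the proof. ∎

**Lemma 5.** *Let $u$ be continuous and w.l.s.c. on $E$, and let $\varepsilon>0$. There is a w.l.s.c. functional $v$ with $u<v<u+\varepsilon$ which has the form (4), with $G_r\ge0$, in a neighbourhood of every compact set.*

**Proof.** Fix an unbounded $C^\infty$ function $\theta$ that vanishes on $(-\infty,0]$, has $\theta'>0$ on $(0,\infty)$, and satisfies $\theta(\varepsilon/2)=1$.

For each $c\in E$ we first construct a functional $k_c<u+\varepsilon$ with $k_c(c)=u(c)+\frac34\varepsilon$, which on every bounded set is a smooth function of finitely many $\ell_i$. Let $B_j=\{\|x-c\|\le j\}$ for $j\ge0$, and let $k^0$ be the constant $u(c)+\frac34\varepsilon$. Suppose that $k^j$ is a smooth function of finitely many $\ell_i$ and that $k^j<u+\varepsilon$ on $B_j$.

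The set $S=\{x\in B_{j+1}:k^j(x)\ge u(x)+\varepsilon\}$ is weakly compact and misses $B_j$. It is therefore covered by finitely many half-spaces $\{x_i^*(x-c)>j\}$ with $x_i^*\in V$ and $\|x_i^*\|=1$. Put
$$k^{j+1}(x)=k^j(x)-A\sum_i\theta(x_i^*(x-c)-j).$$
On $S$ the sum has a positive minimum and $k^j-u$ is bounded above. For large $A$ we thus have $k^{j+1}<u+\varepsilon$ on $B_{j+1}$, while $k^{j+1}=k^j$ on $B_j$. Take $k_c=\lim k^j$.

Next consider $d(x)=N(x)-x^*(x)+N^*(x^*)\ge0$, with $x^*\in V$. We can choose $x^*$ close to $N'(c)$ and $\rho>0$ small so that
$$d(c)<\rho/2,\qquad \{d\le\rho\}\subset\{k_c>u+\varepsilon/2\}.$$
Indeed, $d(c)\to0$ as $x^*\to N'(c)$. If also $\rho\to0$, then points chosen from the sets $\{d\le\rho\}$ form a minimizing sequence of $N-N'(c)$. They tend to $c$ by Remark 2(iii).

By separability we obtain sequences $k_j,d_j,\rho_j$ of this kind such that the open sets $\{d_j<\rho_j/2\}$ cover $E$. Put $\chi_j=\chi(d_j/\rho_j)$ and $\pi_j=\prod_{i<j}(1-\chi_i)$, with $\pi_1=1$. Define $v(x)$ as the solution $t$ of

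$$\sum_j\pi_j(x)\,\theta(k_j(x)-t)=1. \tag{6}$$

Near a compact set only finitely many terms occur. Their sum is a smooth function of $(z,r,t)\in\mathbb R^{n+2}$, evaluated at $z=P_nx$ and $r=N(x)$. This function is nondecreasing in $r$. In $t$ it decreases from $+\infty$ to $0$, with negative derivative wherever it is positive. The implicit function theorem gives (4) with $G_r\ge0$.

Some term in (6) is positive, so $v<u+\varepsilon$. If $j$ is the first index with $\chi_j(x)>0$, then $\pi_j(x)=1$, and so $v(x)\ge k_j(x)-\varepsilon/2>u(x)$. Finally, $v(x)\le t$ exactly when the left side of (6) is at most $1$. That side is a sum of products of nonnegative w.l.s.c. functionals of $x$. Hence $v$ is w.l.s.c. ∎

**Theorem 2.** *Let $E$ be separable, reflexive and infinite-dimensional, and let $f$ be continuous and w.l.s.c. on $E$. For every $\varepsilon>0$ there is a saddle-free w.l.s.c. functional $g$ with $|g-f|\le\varepsilon$ on $E$.*

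**Proof.** Take $v$ from Lemma 5 with $u=f$. The functional $f_1=v+\eta\arctan\ell_1+\varepsilon W$ is tame, and $f_1'(0)\ne0$ for one of the choices $\eta\in\{0,\varepsilon\}$. With $\varphi$ from Lemma 4, the functional
$$g=f_1+\varphi=v+\eta\arctan\ell_1+(\varphi+\varepsilon W)$$
is saddle-free and w.l.s.c., and $|g-f|\le5\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Theorem 3.** *Let $E$ be as in Theorem 2, and let $f\in C^1(E)$ satisfy (2) at $x_0$. For every $\varepsilon>0$ there is a saddle-free $g$ satisfying (2) at $x_0$ such that, for all $x$,*
$$|(g'(x)-f'(x))(x-x_0)|\le\varepsilon\|x-x_0\|,\qquad|g(x)-f(x)|\le\varepsilon\|x-x_0\|.$$
*If $f$ satisfies (1) and $\varepsilon$ is small, then $g$ satisfies (1) with $\lambda(s)-\varepsilon s$.*

**Proof.** The last assertion follows from the first estimate. For the rest we may take $x_0=0$ and use the norm of Lemma 1.

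Choose $x^*\in V\setminus\{0\}$ with $\|x^*-f'(0)\|<\varepsilon$. The functional $u=\mathcal Rf-x^*$ is continuous and w.l.s.c., and $|u(x)|\le\varepsilon\|x\|$ on some ball $\|x\|\le2\rho$. Lemma 5 gives $v$ with
$$u+2\varepsilon\rho<v<u+3\varepsilon\rho .$$
In particular $v>0$ on that ball.

The function $\vartheta=1-\chi(N/\rho^2)$ vanishes for $\|x\|\le\rho$ and equals $1$ for $\|x\|\ge\sqrt2\rho$. Hence
$$\tilde u=\vartheta v=\vartheta\max(v,0)+\min(v,0)$$
is w.l.s.c., and $\mu_{\tilde u}\ge0$. Moreover,
$$|\tilde u-u|\le(1-\vartheta)|u|+3\varepsilon\rho\,\vartheta\le3\varepsilon\|x\|.$$
Put
$$f_1(x)=f(0)+x^*(x)+\int_0^1\tilde u(tx)\,\frac{dt}t+\frac\varepsilon2\log(1+N(x)).$$

Near any segment $[0,x_1]$, the functional $\tilde u$ has the form (4) with a function $G$ that vanishes for $r\le\rho^2/2$. Near $x_1$ the integral therefore has the form (4), with the smooth function $\int_0^1G(tz,t^2r)\,dt/t$. At $(P_nx,N(x))$ its derivative in $r$ is $\int_0^1t\,\mu_{\tilde u}(tx)\,dt\ge0$. The logarithmic term has a positive derivative in $r$. Thus $f_1$ is tame, $f_1'(0)=x^*\ne0$, and $\mathcal Rf_1=x^*+\tilde u+\varepsilon W$.

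Let $g=f_1+\varphi$, with $\varphi$ from Lemma 4. Then $g$ is saddle-free, and
$$\mathcal Rg=x^*+\tilde u+(\mathcal R\varphi+\varepsilon W)$$
is w.l.s.c. Since $W(x)\le\|x\|$, we have $|\mathcal Rg-\mathcal Rf|\le5\varepsilon\|x\|$. As $g(0)=f(0)$, integration along rays gives $|g-f|\le5\varepsilon\|x\|$. Again $\varepsilon$ is arbitrary. ∎

Theorems 2 and 3 do not bound the number of minima of $g$, since the smoothing may create new ones. Theorem 1 creates none, and this gives exact counts.

**Theorem 4.** *Let $E$ be any infinite-dimensional reflexive space, and let $m\ge1$. There is a coercive $C^1$ functional on $E$ with exactly $m$ critical points, all of them absolute minima. It satisfies (1) and (2) at the centre $0$, with $\lambda(s)=cs^2-Cs$ for some $c,C>0$.*

**Proof.** Suppose first that $E$ is separable. The function $N_1$ is a positive multiple of $z^2$. Choose $k\in C_c^\infty(\mathbb R)$ such that $N_1+k$ has exactly $2m-1$ critical points, all nondegenerate and nonzero, of which $m$ are absolute minima. Then $f=N+k\circ\ell_1$ is tame. Its critical points are $m$ absolute minima and $m-1$ points of index $1$.

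For small $\varepsilon\le1$, surround the latter by disjoint balls on which $f>\min f+\varepsilon$. Remove them by Theorem 1, with a total perturbation $\varphi$ that is $\varepsilon$-small. Then $g=f+\varphi$ is coercive and has the required critical points. The functional
$$\mathcal Rg=(2N-\varepsilon W)+k'(\ell_1)\ell_1+(\mathcal R\varphi+\varepsilon W)$$
is w.l.s.c., and it is at least $\|x\|^2-C\|x\|$. Returning to the original norm changes only the constants.

In general $E=E_0\oplus E_1$ with $E_0$ separable and infinite-dimensional [13], and $E_1$ has an equivalent Fréchet differentiable norm [14]. Add the square of that norm to the functional constructed on $E_0$. ∎

**Theorem 5.** *On every infinite-dimensional Hilbert space there is a coercive $C^\infty$ functional $f$ such that:*

*1) $\nabla f$ is bounded on bounded sets and weak-to-weak continuous;*

*2) $f$ satisfies (1) and (2) at every centre $x_0$;*

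*3) $f$ has exactly two critical points, and both are nondegenerate absolute minima.*

**Proof.** Write the space as $\mathbb R\times Y$, with $x=(\xi,y)$, and let
$$f_0(x)=(1-\xi^2)^2+\|y\|^2 .$$
We push the saddle of $f_0$ along a curve that converges weakly to the minimum $(1,0)$.

For $|\xi|<1$ put $\rho=1-\xi$ and $s=\xi\sqrt{2-\xi^2}$. Then $(1-\xi^2)^2=1-s^2$ and $0<s'=O(\rho)$. As in the proof of Theorem 1, take a smooth curve $a(\xi)$ of unit vectors in $Y$, constant for $\xi\le0$, with $a(\xi)\rightharpoonup0$ as $\xi\to1$. Note that $a'\perp a$. Take $\beta$ as in (5) with $\delta=1$.

Fix $\gamma>0$ with $4\gamma\sup|\chi'|<1$. Choose a smooth, positive, decreasing function $\omega$ on $(-1,1)$ with
$$|\omega'|\le\rho,\qquad\omega\,(1+\|a'\|^2+\|a''\|)\le\gamma\rho^3 .$$
The integral from $\xi$ to $1$ of a sufficiently small positive smooth function will do. Put
$$v=\langle a,y\rangle-s,\qquad\zeta=\langle a',y\rangle,$$
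$$b(\xi,v)=\beta(s)\,\chi(v^2/\omega^2),\qquad\psi(\xi,v)=-2vb .$$
Define $\varphi=\psi\,\chi(\zeta^2/\rho^2)$ for $|\xi|<1$ and $\varphi=0$ otherwise. Let $f=f_0+\varphi$.

The functional $\varphi$ vanishes for $\xi$ near $-1$. If $(\xi,y)\to(1,y_0)$ in norm with $\xi<1$, then $v\to-1$ and $\omega\to0$, so $\varphi$ vanishes near $(1,y_0)$ as well. Hence $f\in C^\infty$. It is coercive because $|\psi|\le2\omega$ is bounded.

For $|\xi|<1$, with $\chi$ and $\chi'$ evaluated at $\zeta^2/\rho^2$, we have

$$\begin{aligned}\nabla_y\varphi&=\psi_v\chi\,a+2\psi\chi'\zeta\rho^{-2}a',\\ \partial_\xi\varphi&=\big(\psi_\xi+\psi_v(\zeta-s')\big)\chi+2\psi\chi'\big(\zeta\langle a'',y\rangle\rho^{-2}+\zeta^2\rho^{-3}\big).\end{aligned} \tag{7}$$

Suppose that $f$ has a critical point with $|\xi|<1$. Then
$$0=\langle\nabla_yf,a'\rangle=2\zeta\,(1+\psi\chi'\|a'\|^2\rho^{-2}).$$
The bracket is positive by the choice of $\gamma$, so $\zeta=0$. Next, $0=\langle\nabla_yf,a\rangle=2(v+s)+\psi_v$. Using this we get
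$$0=\partial_\xi f=-2ss'+\psi_\xi-s'\psi_v=2v(s'-b_\xi).$$
Since $b_\xi\le\beta'(s)s'<s'$, it follows that $v=0$. But then $2(v+s)+\psi_v=2(s-\beta(s))<0$, a contradiction.

Near every point with $|\xi|\ge1$ we have $f=f_0$. So the critical points of $f$ are exactly $(\pm1,0)$. Both are nondegenerate local minima with value $0$.

Now $\psi_v=-2b-2vb_v$, where $0\le b\le1$ and $vb_v$ is bounded and nonpositive. Thus $-2\le\psi_v\le C$. Also $\psi_\xi=O(\omega+|\omega'|)$, and the expressions (7) vanish unless $|\zeta|\le\rho$. Therefore

$$\partial_\xi\varphi=O(\rho(1+\|y\|)),\qquad\nabla_y\varphi=\kappa\,a(\xi)+O(\rho), \tag{8}$$

where $-2\le\kappa\le C$, and $\kappa=0$ unless $|v|\le\omega$. In particular $\nabla f$ is bounded on bounded sets. Since $\nabla\varphi=0$ for $|\xi|\ge1$, (8) also gives $|\langle\nabla\varphi(x),x-x_0\rangle|\le C(x_0)\|x-x_0\|$. So (1) holds at each centre, with $\lambda(t)=t^2-C'(x_0)t$.

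Let $x_k=(\xi_k,y_k)\rightharpoonup x=(\xi,y)$. We claim that

$$\nabla f(x_k)\rightharpoonup\nabla f(x),\qquad\liminf\langle\nabla f(x_k),x_k-x\rangle\ge0. \tag{9}$$

If $\xi\ne1$, or if $\xi_k\ge1$ for all $k$, then $\nabla\varphi(x_k)\to\nabla\varphi(x)$ in norm, by (7) and the definition of $\varphi$. In these cases (9) follows from the same properties of $f_0$.

By passing to subsequences, it remains to consider $\xi_k<1=\xi$. Here (8) gives $\nabla\varphi(x_k)\rightharpoonup0=\nabla\varphi(x)$. With $u_k=y_k-y$, it also gives
$$\langle\nabla f(x_k),x_k-x\rangle=2\|u_k\|^2+\kappa_k\langle a(\xi_k),u_k\rangle+o(1).$$
Along the indices with $\kappa_k\ne0$ we have $v_k\to0$. Hence $\langle a(\xi_k),u_k\rangle\to1$ and $\liminf\|u_k\|\ge1$ along them. As $\kappa_k\ge-2$, (9) follows.

Writing $x_k-x_0=(x_k-x)+(x-x_0)$, we obtain (2) at every centre from (9). By Remark 1 and coercivity, $f$ attains its infimum. It does so at a critical point, and so both critical points are absolute minima. ∎

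**Remark 5.** Condition (2) at every centre implies that the gradient in Theorem 5 is pseudomonotone. For each $\varepsilon>0$, the functional $f_\varepsilon=f+\varepsilon\|y\|^2$ has the same two absolute minima. By (9), its gradient has the stronger property $(S_+)$: if $x_k\rightharpoonup x$ and $\limsup\langle\nabla f_\varepsilon(x_k),x_k-x\rangle\le0$, then $x_k\to x$. Being coercive, $f_\varepsilon$ satisfies the Palais–Smale condition, and it has a third critical point by [6]. Thus, in the three critical points theorem for coercive functionals, $(S_+)$ cannot be weakened to pseudomonotonicity, even for smooth, bounded and weakly continuous gradients.
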